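# The Gap Between Model-Based and Model-Free Methods on LQR: A Proof by Fourth Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu and Recht showed that, on the Linear Quadratic Regulator (LQR), fitting a model is asymptotically more sample efficient than least-squares temporal difference learning (LSTD) for policy evaluation, and than policy gradient for policy optimization. We give a short, self-contained proof of both separations. It bounds fourth moments and linearizes in mean square, and it needs no central limit theorem, concentration inequality, or uniform integrability argument. We obtain the model-based risks exactly, and a stronger policy gradient bound with no remainder terms in the horizon. The published LSTD inequality holds because unregularized LSTD has infinite risk. We also prove that the gap of a factor of the state dimension survives clipping, which makes the risk finite.

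## 1 Introduction

Whether a learner should estimate the dynamics before choosing how to act is a basic design question in reinforcement learning. For continuous control, Tu and Recht [1] answered it in a precise setting. They compared plugin methods with LSTD and with REINFORCE on LQR, and found the model-free methods worse by factors that grow with the dimension.

Their separation consists of a model-based upper bound and a model-free lower bound for each task [1, Theorems 2.1, 2.2, 2.4, 2.5]. All four statements concern expectations, but the proofs pass through limiting distributions and tail bounds. They use a Markov chain central limit theorem, two finite-sample guarantees for system identification, derivatives of the Riccati equation, and a high-probability analysis of stochastic gradient descent (SGD).

We prove the four statements by working with expectations throughout. Each error is a linear function of the noise plus a remainder, and a fourth moment controls the remainder. The same fourth moment also controls the thresholds and projections in the algorithms. Beyond elementary calculus and inequalities, we use only Isserlis' formula and Gaussian integration by parts. The two minimax bounds in [1] are independent of the separation, and we do not revisit them.

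## 2 Main Results

The unknown system is
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$, $d\le n$, and i.i.d. noise $w_t\sim\mathcal N(0,\sigma_w^2I_n)$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\rho(\cdot)$ for the spectral radius, and $\sigma_d(\cdot)$ for the $d$-th singular value. For stable $L$, the matrix $\mathsf{dlyap}(L,M)$ solves $P=L^\top PL+M$. The isometry $\mathrm{svec}$ identifies symmetric matrices with $\mathbb R^{n(n+1)/2}$. In these coordinates, $X\otimes_sY$ represents $U\mapsto\frac12(XUY^\top+YUX^\top)$.

### 2.1 Policy Evaluation

Fix cost matrices $Q,R\succeq0$ and a feedback $K$ for which $L_\star:=A_\star+B_\star K$ is stable. Put $M:=Q+K^\top RK$. The task is to estimate $P_\star:=\mathsf{dlyap}(L_\star,M)$ from one trajectory $x_0,\dots,x_T$ generated by $u_t=Kx_t$.

**Model-based algorithm.** Fix $\lambda>0$, $\zeta\in(\rho(L_\star),1)$ and $\psi>\|L_\star\|$. Compute
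$$\widehat L=\Big(\sum_{t<T}x_{t+1}x_t^\top\Big)\Big(\sum_{t<T}x_tx_t^\top+\lambda I\Big)^{-1}.$$
Return $\widehat P_{\rm plug}=\mathsf{dlyap}(\widehat L,M)$ if $\rho(\widehat L)\le\zeta$ and $\|\widehat L\|\le\psi$, and return $0$ otherwise.

**Model-free algorithm.** Let $\phi(x):=\mathrm{svec}(xx^\top)$. As in [1], LSTD is given the true average cost $\lambda_\star:=\sigma_w^2\operatorname{Tr}P_\star$. It solves
$$\Gamma\,\mathrm{svec}(\widehat P_{\rm lstd})=\sum_{t<T}(x_t^\top Mx_t-\lambda_\star)\phi(x_t),\qquad \Gamma:=\sum_{t<T}\phi(x_t)\big(\phi(x_t)-\phi(x_{t+1})\big)^\top.\tag{2.1}$$
We also consider $\widehat P_{\rm clip}$, the projection of $\widehat P_{\rm lstd}$ onto a fixed Frobenius ball containing $P_\star$ in its interior. We set $\widehat P_{\rm clip}=0$ if $\Gamma$ is singular. Clipping never increases the error.

To state the risks, let $P_\infty:=\mathsf{dlyap}(L_\star^\top,\sigma_w^2I)$ be the stationary covariance, and define
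$$W:=\sigma_w^2L_\star^\top P_\star^2L_\star,\qquad \mathcal L:=I-L_\star^\top\otimes_sL_\star^\top,\qquad \tau(X,Y):=\operatorname{Tr}\big(\mathcal L^{-1}(X\otimes_sY)\mathcal L^{-\top}\big).$$
Our first result says that the upper bound of [1, Theorem 2.1] holds with equality.

**Theorem 2.1.** *The plugin estimator satisfies*
$$\mathcal R_{\rm plug}:=\lim_{T\to\infty}T\,\mathbb E\|\widehat P_{\rm plug}-P_\star\|_F^2=4\,\tau(W,P_\infty^{-1}).$$

We next treat LSTD.

**Theorem 2.2.** *Let $\mathcal B:=\mathcal R_{\rm plug}+2\langle P_\infty,W\rangle\,\tau(P_\infty^{-1},P_\infty^{-1})$.*

*(a) For $T\ge n(n+1)$, the matrix $\Gamma$ is almost surely invertible, and $\mathbb E\|\widehat P_{\rm lstd}-P_\star\|_F^2=\infty$ unless $P_\star=0$. In particular, on every instance,*
$$\liminf_{T\to\infty}T\,\mathbb E\|\widehat P_{\rm lstd}-P_\star\|_F^2\ \ge\ 4\mathcal B.\tag{2.2}$$

*(b) The limit $\mathcal R_{\rm clip}:=\lim_{T\to\infty}T\,\mathbb E\|\widehat P_{\rm clip}-P_\star\|_F^2$ exists, is finite, and is at least $\mathcal B$.*

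Inequality (2.2) is exactly [1, Theorem 2.2]. Part (b) shows that the gap does not depend on rare, nearly singular samples. For example, if $L_\star=\rho I$ and $M=I$, then
$$\mathcal R_{\rm plug}=\frac{2\rho^2n(n+1)}{(1-\rho^2)^3},\qquad \mathcal R_{\rm clip}\ge\Big(1+\frac n2\Big)\mathcal R_{\rm plug}.$$

The difference between the constants in (a) and (b) needs comment. The argument in [1] presents $4\mathcal B$ as a lower bound on the limiting variance. However, its formula for the mean LSTD matrix [1, Corollary A.4] omits a factor of $2$, which inflates that variance by $4$. Section B.2 gives a scalar instance with $\mathcal R_{\rm clip}<4\mathcal B$. Thus the published inequality is true as stated, while (b) is the corrected variance bound.

### 2.2 Policy Optimization

Now fix a horizon $T\ge2$. Assume that $B_\star$ has full column rank and that $\mathrm{range}(A_\star)\subseteq\mathrm{range}(B_\star)$. Let $J(K):=\mathbb E\sum_{t=0}^T\|x_t\|^2$ under $u_t=Kx_t$. The feedback $K_\star:=-B_\star^\dagger A_\star$ satisfies $A_\star+B_\star K_\star=0$ and attains the optimal cost $J_\star$.

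The learner observes $N$ rollouts. In rollout $i$ it plays $u_t=K_ix_t+\eta_t$, with independent exploration noise $\eta_t\sim\mathcal N(0,\sigma_u^2I_d)$. We write $\Sigma:=\sigma_w^2I+\sigma_u^2B_\star B_\star^\top$.

**Model-based algorithm.** Suppose $A_\star$ is stable. Play $K_i=0$, and fit $(\widehat A,\widehat B)$ to all transitions by least squares with a fixed ridge parameter $\lambda>0$. Fix thresholds $\varrho\in(\rho(A_\star),1)$, $\zeta>\|A_\star\|$, $\psi>\|B_\star\|$ and $\gamma\in(0,\sigma_d(B_\star))$. If
$$\rho(\widehat A)\le\varrho,\qquad\|\widehat A\|\le\zeta,\qquad\|\widehat B\|\le\psi,\qquad\sigma_d(\widehat B)\ge\gamma,\tag{2.3}$$
return $\widehat K_{\rm plug}=-(\widehat B^\top\widehat P\widehat B)^{-1}\widehat B^\top\widehat P\widehat A$, where $\widehat P\succ0$ solves
$$\widehat P=I+\widehat A^\top\widehat P\widehat A-\widehat A^\top\widehat P\widehat B(\widehat B^\top\widehat P\widehat B)^{-1}\widehat B^\top\widehat P\widehat A.\tag{2.4}$$
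Otherwise return $0$.

**Model-free algorithm.** Fix $\zeta>\|K_\star\|$ and put $m:=2(T-1)\sigma_w^2\sigma_d(B_\star)^2$. Starting from $K_1=0$, REINFORCE [2] iterates
$$K_{i+1}=\mathsf{Proj}_{\|\cdot\|\le\zeta}\Big(K_i-\frac{g_i}{mi}\Big),\qquad g_i=\frac1{\sigma_u^2}\sum_{t<T}\eta_tx_t^\top\Psi_t,$$
and returns $\widehat K_{\rm pg}=K_N$. Here $g_i$ is computed on rollout $i$, and the projection is in the Frobenius norm.

Let $V_t(x_t)$ and $Q_t(x_t,u_t)$ be the conditional means of $\sum_{\ell=t}^T\|x_\ell\|^2$ under the current noisy policy. The simple, value function and advantage baselines are, respectively,
$$\Psi_t=\sum_{\ell=t+1}^T\|x_\ell\|^2,\qquad\Psi_t=\sum_{\ell=t}^T\|x_\ell\|^2-V_t(x_t),\qquad\Psi_t=Q_t(x_t,u_t)-V_t(x_t).$$

The model-based risk again has a closed form.

**Theorem 2.3.** *Let $A_\star$ be stable, and let $S_T:=\frac1{T-1}\sum_{t=1}^{T-1}\mathbb E\,x_tx_t^\top$ under $u_t=\eta_t$. Then*
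$$\lim_{N\to\infty}N\,\mathbb E[J(\widehat K_{\rm plug})-J_\star]=\sigma_w^4\,d\,\Big(\operatorname{Tr}S_T^{-1}+\frac{T-1}{T\sigma_u^2}\|K_\star\|_F^2\Big).$$

We have $S_T\succeq\sigma_w^2I$, and $S_T$ converges to the stationary covariance of the open-loop system as $T\to\infty$. This gives [1, Theorem 2.4].

Our last result bounds the risk of policy gradient.

**Theorem 2.4.** *For each baseline the following limit exists, and*
$$\lim_{N\to\infty}N\,\mathbb E[J(\widehat K_{\rm pg})-J_\star]\ \ge\ \frac{nd}{8\sigma_u^2\,\sigma_d(B_\star)^2}\times\begin{cases}\frac14T^2(\operatorname{Tr}\Sigma)^2&\text{(simple)},\\[2pt] T\,\|\Sigma\|_F^2&\text{(value function)},\\[2pt] 2\sigma_u^4\,\|B_\star^\top B_\star\|_F^2&\text{(advantage)}.\end{cases}$$

To recover [1, Theorem 2.5], put $\sigma:=\min(\sigma_w,\sigma_u)$ and use
$$n\ge\frac{n+\|B_\star\|_F^2}{1+\|B_\star\|^2},\qquad\operatorname{Tr}\Sigma\ge\sigma^2(n+\|B_\star\|_F^2),\qquad\|\Sigma\|_F^2\ge\sigma^4(n+\|B_\star^\top B_\star\|_F^2).$$
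The remainders $o_T(T^2)$ and $o_T(T)$ in that theorem are not needed, and neither is stability of $A_\star$.

For a concrete comparison, take $(A_\star,B_\star)=(\rho UU^\top,\rho U)$ with $U^\top U=I_d$ and $\rho\in(0,1)$ fixed. The scaled model-based risk is $O(nd)$. The three policy gradient risks are $\Omega(T^2dn^3)$, $\Omega(Tdn^2)$ and $\Omega(d^2n)$.

## 3 Related Work

For the separation itself, the closest work is [1], and we know of no later proof by a different route. The algorithms and instances come from that paper. So do several ingredients that we rederive:

- the martingale representations of the estimation errors;
- restricted strong convexity of the cost;
- orthogonality of the terms of the policy gradient at $K_\star$;
- the Gaussian inequality obtained by dropping the last square in (B.3), which is [1, Lemma D.3].

For policy evaluation, Cheikhi and Russo [3] explain the gap structurally: LSTD is a plugin method for a larger class of models. Bradtke and Barto [4] introduced LSTD as an instrumental variables estimator. Nonexistence of moments for such estimators is classical in econometrics [5, 6], and Kuang and Lin [7] restore moments in system identification by clipping singular values. Theorem 2.2(a) establishes this nonexistence for LSTD on an LQR trajectory.

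For policy optimization, finite-sample upper bounds are available for certainty equivalence [8] and for policy gradient methods [9, 10]. These do not provide the lower bound that a separation requires.

Our tools are classical. Lemma A.2 adapts Cramér's argument for bounded functions of sample moments [11, §27.7] to dependent Gaussian data. Lemma A.3, and the moment approach to stochastic approximation, are due to Chung [12]. Fourth-moment recursions for SGD appear in Bach and Moulines [13]. Comparing a Riccati solution with the cost of a fixed feedback is standard; see Hewer [14]. Our contribution is to show that these tools suffice for the whole separation.

## 4 Proof Sketch

### 4.1 Policy Evaluation

**Model-based (Theorem 2.1).** The estimator is a bounded function of sample averages, and it is smooth near their limit. Its quadratic Taylor bound therefore holds globally. Isserlis' formula bounds the fourth moments of the averages, so only the linear term contributes to the risk.

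**Model-free (Theorem 2.2).** We exhibit one trajectory at which LSTD has a simple pole, which proves (a). For (b), the same linearization applies. Integration by parts writes the resulting variance as the plugin variance plus nonnegative terms.

### 4.2 Policy Optimization

**Model-based (Theorem 2.3).** Testing the Riccati equation against $K_\star$ shows that $\widehat P=I$ up to second order. The linearization lemma then applies a third time.

**Model-free (Theorem 2.4).** A fourth-moment bound makes both the projection and the nonlinearity negligible. Along each eigenvector of the Hessian, the mean squared error then obeys a scalar recursion. One inequality bounds the gradient noise for all three baselines.

## 5 Conclusion

The separation between model-based and model-free methods on LQR follows from two fourth-moment estimates, one for sample averages and one for SGD. Both lead to exact limiting risks. It would be interesting to extend them to estimated baselines and to averaged policy gradient iterates.

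## A Asymptotic Toolbox

In the appendices, $C$ and the constants in $O(\cdot)$ are deterministic. They may depend on the instance and the algorithm's parameters, but not on the sample size or iteration number. The four lemmas below are proved in Appendix D.

Isserlis' formula [15] concerns a product of centered, jointly Gaussian variables. Its expectation is the sum, over all partitions of the factors into pairs, of the product of the paired covariances. In particular, for $x\sim\mathcal N(0,S)$ and symmetric $U,V$,
$$\operatorname{Cov}(x^\top Ux,\ x^\top Vx)=2\operatorname{Tr}(USVS).\tag{A.1}$$

One identity supplies the variance bounds for both model-free methods.

**Lemma A.1.** *Let $\omega\sim\mathcal N(0,I)$, let $f=f(\omega)$ be a polynomial of degree at most two, and let $\partial_v$ denote the derivative along a vector $v$. Then*
$$\mathbb E[(v^\top\omega)^2f^2]=\|v\|^2\,\mathbb Ef^2+2\,\mathbb E(\partial_vf)^2+2(\partial_v^2f)\,\mathbb Ef.$$

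The next lemma handles the three estimators that solve linear equations.

**Lemma A.2.** *Let $\xi_0,\xi_1,\dots$ be centered, jointly Gaussian vectors, and let $\xi$ be a centered Gaussian vector. Suppose that for some $r\in(0,1)$,*
$$\|\mathbb E\,\xi_s\xi_t^\top\|\le Cr^{|s-t|},\qquad\|\mathbb E\,\xi_t\xi_t^\top-\mathbb E\,\xi\xi^\top\|\le Cr^t.$$
*Let $G,h$ be matrix-valued polynomials such that $\bar G:=\mathbb EG(\xi)$ is invertible and the $h(\xi_t)$ are centered martingale differences. For fixed matrices $G_\circ,h_\circ$, put*
$$G_N:=\frac1N\Big(G_\circ+\sum_{t<N}G(\xi_t)\Big),\qquad h_N:=\frac1N\Big(h_\circ+\sum_{t<N}h(\xi_t)\Big).$$
*Let $\Lambda$ be a linear map and let $Y_N$ be random matrices with $\|Y_N\|\le C$. Assume that $Y_N=\Lambda(D_N)+O(\|D_N\|^2)$ whenever $D_N:=G_N^{-1}h_N$ exists and lies in a fixed neighborhood of $0$. Then*
$$\mathbb E\|Y_N\|_F^4=O(N^{-2}),\qquad\lim_{N\to\infty}N\,\mathbb E\|Y_N\|_F^2=\mathbb E\big\|\Lambda(\bar G^{-1}h(\xi))\big\|_F^2.$$

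For policy gradient we use a scalar recursion and its consequence for projected SGD.

**Lemma A.3 (Chung).** *Let $c>p>0$ and $b\in\mathbb R$. If a real sequence satisfies $u_{i+1}\le(1-c/i)u_i+(b+o(1))\,i^{-p-1}$, then $\limsup_i i^pu_i\le b/(c-p)$. If the recursion holds with equality, then $i^pu_i\to b/(c-p)$.*

**Lemma A.4.** *Let $\Theta$ be a compact convex subset of a Euclidean space, with $0$ in its interior. Let $g(\theta;\xi)$ be polynomial in $(\theta,\xi)$, and let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. Gaussian vectors. Suppose that on $\Theta$, the mean $\bar g(\theta):=\mathbb Eg(\theta;\xi)$ satisfies*
$$\langle\bar g(\theta),\theta\rangle\ge m\|\theta\|^2,\qquad\bar g(\theta)=H\theta+O(\|\theta\|^3),$$
*where $m>0$ and $H\succeq mI$ is symmetric. Fix $\theta_1\in\Theta$ and set $\theta_{i+1}=\mathsf{Proj}_\Theta\big(\theta_i-g(\theta_i;\xi_i)/(mi)\big)$. Then $\mathbb E\|\theta_i\|^4=O(i^{-2})$, and for every unit vector $e$ with $He=\mu e$,*
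$$\lim_{i\to\infty}i\,\mathbb E\langle e,\theta_i\rangle^2=\frac{\mathbb E\langle e,g(0;\xi)\rangle^2}{m(2\mu-m)}.$$

## B Analysis of Policy Evaluation Methods

Write $L,P,S$ for $L_\star,P_\star,P_\infty$. We identify symmetric matrices with their images under $\mathrm{svec}$, so that $\mathcal L(U)=U-L^\top UL$.

We apply Lemma A.2 with $N=T$, $\xi_t=(x_t,w_t)$ and $\xi=(x,w)$, where $x\sim\mathcal N(0,S)$ and $w\sim\mathcal N(0,\sigma_w^2I)$ are independent. The covariance conditions hold because $x_t=\sum_{s<t}L^{t-1-s}w_s$ and $\|L^k\|$ decays geometrically. Define the independent vectors
$$y:=S^{-1}x\sim\mathcal N(0,S^{-1}),\qquad a:=L^\top Pw\sim\mathcal N(0,W).$$
For symmetric $X,Y,U$ we will use
$$\langle U,(X\otimes_sY)U\rangle=\operatorname{Tr}(UXUY).\tag{B.1}$$

### B.1 Proof of Theorem 2.1

We have $(\widehat L-L)^\top=D_T$ for the choices $G=xx^\top$, $h=xw^\top$, $G_\circ=\lambda I$ and $h_\circ=-\lambda L^\top$. Hence $\bar G^{-1}h=yw^\top$.

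The map $\mathsf{dlyap}(\cdot,M)$ is smooth on stable matrices. The thresholds define a compact set of stable matrices with $L$ in its interior. Therefore $Y_T:=\widehat P_{\rm plug}-P$ is bounded. For small $D_T$, subtracting the two Lyapunov equations gives
$$Y_T=\mathcal L^{-1}(D_TPL+L^\top PD_T^\top)+O(\|D_T\|^2).$$
By Lemma A.2, $\mathcal R_{\rm plug}=\mathbb E\|\mathcal L^{-1}(ya^\top+ay^\top)\|_F^2$. For symmetric $U$,
$$\mathbb E\langle U,ya^\top+ay^\top\rangle^2=4\,\mathbb E(a^\top Uy)^2=4\operatorname{Tr}(UWUS^{-1}).$$
By (B.1), the second moment matrix of $ya^\top+ay^\top$ is $4\,W\otimes_sS^{-1}$. Thus $\mathcal R_{\rm plug}=4\tau(W,S^{-1})$. ∎

### B.2 Proof of Theorem 2.2

**Part (a).** Let $k=n(n+1)/2$. Choose $v_1,\dots,v_k$ so that $\Phi:=[\phi(v_1)\ \cdots\ \phi(v_k)]$ is invertible. Since $T\ge2k$, we can consider the line of trajectories
$$(x_0,\dots,x_T)=(0,\dots,0,\ v_1,\ 0,\ v_2,\ \dots,\ 0,\ v_k,\ \theta v_k),\qquad\theta\in\mathbb R.$$
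On this line, $\Gamma=\Phi\,\mathrm{diag}(1,\dots,1,1-\theta^2)\,\Phi^\top$. So $\det\Gamma$ is a nonzero polynomial in $(x_1,\dots,x_T)$. The trajectory has a continuous positive density, and hence $\Gamma$ is almost surely invertible.

If $P=0$, then $\mathcal B=0$ and (2.2) is trivial. Otherwise $\lambda_\star>0$, and we may rescale $v_k$ so that $c:=v_k^\top Mv_k-\lambda_\star\ne0$. On the line, comparing the coefficients of $\phi(v_k)$ in (2.1) gives
$$v_k^\top\widehat P_{\rm lstd}v_k=\frac{c}{1-\theta^2}.$$

For a general trajectory, Cramer's rule gives $v_k^\top\widehat P_{\rm lstd}v_k=p/\det\Gamma$ with $p$ a polynomial. On the line, $p=c(\det\Phi)^2\ne0$, while $\det\Gamma=(1-\theta^2)(\det\Phi)^2$ has a simple zero at $\theta=1$. Near that trajectory we may therefore use $s=\det\Gamma$ as one of the coordinates, with $|p|$, the density and the Jacobian bounded away from zero. Since $1/s^2$ is not integrable at $0$, the risk is infinite.

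**Part (b).** Put $x':=Lx+w$ and $q:=w^\top Pw-\lambda_\star$. The Lyapunov equation gives
$$x^\top Mx-\lambda_\star-x^\top Px+x'^\top Px'=2a^\top x+q,$$
which has mean zero given $x$. Hence $\widehat P_{\rm lstd}-P=D_T$ for
$$G=\phi(x)(\phi(x)-\phi(x'))^\top,\qquad h=(2a^\top x+q)\phi(x),\qquad G_\circ=0,\quad h_\circ=0.$$

To find $\bar G$, note that $x^\top Vx-x'^\top Vx'$ is centered by stationarity. Its conditional mean given $x$ is $x^\top\mathcal L(V)x$ plus a constant. By (A.1),
$$\bar G(V)=2\,S\,\mathcal L(V)\,S,$$
which is invertible. The error $Y_T:=\widehat P_{\rm clip}-P$ is bounded, and equals $D_T$ when $D_T$ is small. Lemma A.2 gives
$$\mathcal R_{\rm clip}=\mathbb E\|\mathcal L^{-1}Z\|_F^2,\qquad Z:=(a^\top x+q/2)\,yy^\top.\tag{B.2}$$

Fix a symmetric $U$. The cross term in $\langle U,Z\rangle^2$ is odd in $x$, so
$$\mathbb E\langle U,Z\rangle^2\ge\mathbb E[(a^\top x)^2(y^\top Uy)^2].$$
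Condition on $w$, and put $\omega:=S^{-1/2}x$, $v:=S^{1/2}a$ and $V:=S^{-1/2}US^{-1/2}$. Lemma A.1 and (A.1) give
$$\begin{aligned}\mathbb E_\omega[(v^\top\omega)^2(\omega^\top V\omega)^2]&=\|v\|^2\big((\operatorname{Tr}V)^2+2\|V\|_F^2\big)+8\|Vv\|^2+4\,v^\top Vv\operatorname{Tr}V\\&=4\|Vv\|^2+2\|v\|^2\|V\|_F^2+\|2Vv+(\operatorname{Tr}V)v\|^2.\end{aligned}\tag{B.3}$$
Dropping the last square and averaging over $w$,
$$\mathbb E\langle U,Z\rangle^2\ge4\operatorname{Tr}(UWUS^{-1})+2\langle S,W\rangle\operatorname{Tr}(US^{-1}US^{-1}).$$
By (B.1), the second moment matrix of $Z$ dominates $4\,W\otimes_sS^{-1}+2\langle S,W\rangle\,S^{-1}\otimes_sS^{-1}$. Substituting in (B.2) proves $\mathcal R_{\rm clip}\ge\mathcal B$. ∎

**The scalar example.** Take $n=1$, $\sigma_w=1$ and $L^2=M=1/2$, so that $P=1$, $S=2$ and $\mathcal L^{-1}=2$. Then $\mathcal R_{\rm plug}=4$ and $\mathcal B=6$. Formula (B.2) gives $\mathcal R_{\rm clip}=15+\frac32<24=4\mathcal B$.

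## C Analysis of Policy Optimization Methods

### C.1 Preliminary Calculations

Write $B:=B_\star$ and $\Delta:=K-K_\star$, so the closed-loop matrix is $B\Delta$. The expected cost of the noisy policy $u_t=Kx_t+\eta_t$ is
$$J_\Sigma(K)=\sum_{\ell=0}^{T-1}(T-\ell)\,\|(B\Delta)^\ell\Sigma^{1/2}\|_F^2.$$
The same formula with $\sigma_w^2I$ in place of $\Sigma$ gives $J(K)$. The $\ell$-th term is nonnegative and homogeneous of degree $2\ell$ in $\Delta$. Hence, on bounded sets,
$$J(K)-J_\star=(T-1)\sigma_w^2\|B\Delta\|_F^2+O(\|B\Delta\|_F^4),\tag{C.1}$$
$$\nabla J_\Sigma(K)=H\Delta+O(\|\Delta\|_F^3),\qquad H\Delta:=2(T-1)B^\top B\,\Delta\,\Sigma.\tag{C.2}$$
Euler's identity for homogeneous functions, applied term by term, gives
$$\langle\nabla J_\Sigma(K),\Delta\rangle\ge\langle H\Delta,\Delta\rangle\ge m\|\Delta\|_F^2.\tag{C.3}$$

### C.2 Proof of Theorem 2.3

We first linearize the controller. Suppose (2.3) holds. Completing the square rewrites (2.4) as
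$$\widehat P=I+\min_K\,(\widehat A+\widehat BK)^\top\widehat P(\widehat A+\widehat BK),\tag{C.4}$$
where the minimum is in the semidefinite order. Taking $K=0$ and iterating shows that $I\preceq\widehat P\preceq\mathsf{dlyap}(\widehat A,I)$. A solution exists because the right side of (C.4) is monotone in $\widehat P$, so its iterates from $I$ increase and obey the same bound. The set (2.3) is compact, and it follows that $\widehat K_{\rm plug}$ is bounded.

Now take $K=K_\star$ in (C.4), and put $E:=\widehat A+\widehat BK_\star$. We obtain $0\preceq\widehat P-I\preceq E^\top\widehat PE$, so $\widehat P=I+O(\|E\|^2)$. Also $E=D_N^\top F$, where
$$D_N:=\begin{bmatrix}\widehat A-A_\star&\widehat B-B\end{bmatrix}^\top,\qquad F:=\begin{bmatrix}I\\K_\star\end{bmatrix}.$$
For small $D_N$, condition (2.3) holds, and therefore
$$Y_N:=B(\widehat K_{\rm plug}-K_\star)=-B(\widehat B^\top\widehat P\widehat B)^{-1}\widehat B^\top\widehat PE=-BB^\dagger D_N^\top F+O(\|D_N\|^2).$$

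Apply Lemma A.2 to the i.i.d. noise vectors of the rollouts. With $z_t:=(x_t,u_t)$, the least-squares error $D_N$ has the required form for
$$G=\sum_{t<T}z_tz_t^\top,\qquad h=\sum_{t<T}z_tw_t^\top,\qquad G_\circ=\lambda I,\qquad h_\circ=-\lambda\begin{bmatrix}A_\star&B\end{bmatrix}^\top.$$
Here $\bar G=\mathrm{diag}\big((T-1)S_T,\ T\sigma_u^2I_d\big)$. Each $w_t$ is centered and independent of $z_t$ and of the past, and $BB^\dagger$ is an orthogonal projection of rank $d$. Thus
$$\lim_{N\to\infty}N\,\mathbb E\|Y_N\|_F^2=\mathbb E\Big\|\sum_{t<T}BB^\dagger w_tz_t^\top\bar G^{-1}F\Big\|_F^2=\sigma_w^2\,d\,\operatorname{Tr}(F^\top\bar G^{-1}F).$$
Since $\mathbb E\|Y_N\|_F^4=O(N^{-2})$, the theorem follows from (C.1). ∎

### C.3 Proof of Theorem 2.4

**Reduction to the noise at $K_\star$.** For each baseline, the estimate $g$ is a polynomial in $K$ and the rollout noise. We check that it is unbiased for $\nabla J_\Sigma$. Differentiating the density of the rollout gives
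$$\nabla J_\Sigma(K)=\sigma_u^{-2}\sum_{t<T}\mathbb E\Big[\eta_tx_t^\top\sum_{\ell=0}^T\|x_\ell\|^2\Big].$$
In all three cases, the conditional mean of $\sum_\ell\|x_\ell\|^2-\Psi_t$ given $(x_0,\dots,x_t,\eta_t)$ does not depend on $\eta_t$. We may therefore replace the inner sum by $\Psi_t$.

By (C.2) and (C.3), Lemma A.4 applies to $\theta_i=K_i-K_\star$ with the Frobenius inner product. Choose orthonormal eigenbases $B^\top Bp_j=b_jp_j$ and $\Sigma q_k=s_kq_k$. The $nd$ matrices $e_{jk}:=p_jq_k^\top$ are orthonormal eigenvectors of $H$, with eigenvalues $\mu_{jk}=2(T-1)b_js_k$. Moreover $\|B\Delta\|_F^2=\sum_{j,k}b_j\langle e_{jk},\Delta\rangle^2$.

Let $v_{jk}:=\mathbb E\langle e_{jk},g\rangle^2$, evaluated at $K=K_\star$. Lemma A.4 and (C.1) give
$$\lim_{N\to\infty}N\,\mathbb E[J(\widehat K_{\rm pg})-J_\star]=\sum_{j,k}\frac{(T-1)\sigma_w^2\,b_j\,v_{jk}}{m(2\mu_{jk}-m)}\ \ge\ \frac{\sigma_w^2}{4m}\sum_{j,k}\frac{v_{jk}}{s_k}.\tag{C.5}$$

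**The three baselines.** At $K_\star$, the states $x_{t+1}=B\eta_t+w_t$ are i.i.d. $\mathcal N(0,\Sigma)$. Hence $V_t(x_t)=\|x_t\|^2+(T-t)\operatorname{Tr}\Sigma$. Jensen's inequality and (A.1) give the following values.

| Baseline | $\Psi_t$ at $K_\star$ | $\mathbb E\Psi_t^2$ |
|---|---|---|
| Simple | $\sum_{\ell=t+1}^T\lVert x_\ell\rVert^2$ | at least $(T-t)^2(\operatorname{Tr}\Sigma)^2$ |
| Value function | $\sum_{\ell=t+1}^T(\lVert x_\ell\rVert^2-\operatorname{Tr}\Sigma)$ | $2(T-t)\lVert\Sigma\rVert_F^2$ |
| Advantage | $\lVert B\eta_t\rVert^2-\sigma_u^2\lVert B\rVert_F^2$ | $2\sigma_u^4\lVert B^\top B\rVert_F^2$ |

In every row, $\Psi_t$ is a convex quadratic function of the noise at times $t,t+1,\dots$, and its mean is nonnegative. Lemma A.1 therefore gives
$$\mathbb E[(p_j^\top\eta_t)^2\Psi_t^2]\ge\sigma_u^2\,\mathbb E\Psi_t^2.$$

Since $x_0=0$, we have $\langle e_{jk},g\rangle=\sigma_u^{-2}\sum_{t=1}^{T-1}(p_j^\top\eta_t)(q_k^\top x_t)\Psi_t$. These summands are orthogonal: in the product of the terms at times $t<t'$, the factor $q_k^\top x_t$ is centered and independent of all the others. Using also the independence of $x_t$ and $(\eta_t,\Psi_t)$,
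$$v_{jk}=\frac{s_k}{\sigma_u^4}\sum_{t=1}^{T-1}\mathbb E[(p_j^\top\eta_t)^2\Psi_t^2]\ \ge\ \frac{s_k}{\sigma_u^2}\sum_{t=1}^{T-1}\mathbb E\Psi_t^2.$$

**Putting it together.** By the definition of $m$, the right side of (C.5) is at least
$$\frac{nd}{8\sigma_u^2\,\sigma_d(B)^2}\cdot\frac1{T-1}\sum_{t=1}^{T-1}\mathbb E\Psi_t^2.$$
Over $t=1,\dots,T-1$, the average of $T-t$ is $T/2$, and the average of $(T-t)^2$ is at least $T^2/4$. The table now gives all three bounds. ∎

## D Deferred Proofs for Asymptotic Toolbox

### D.1 Proof of Lemma A.1

For any polynomial $F$, integration by parts gives $\mathbb E[(v^\top\omega)F]=\mathbb E\,\partial_vF$. Applying this twice yields $\mathbb E[(v^\top\omega)^2F]=\|v\|^2\,\mathbb EF+\mathbb E\,\partial_v^2F$. Take $F=f^2$, and note that $\partial_v^2f$ is constant. ∎

### D.2 Proof of Lemma A.2

**Fourth moments.** We claim that every scalar polynomial $f$ satisfies
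$$\mathbb E\Big(\sum_{t<N}\big(f(\xi_t)-\mathbb Ef(\xi_t)\big)\Big)^4=O(N^2).\tag{D.1}$$
By the triangle inequality in $L^4$, we may assume that $f$ is a monomial. Fix times $t_1,\dots,t_4$, write $f_j:=f(\xi_{t_j})$, and expand
$$\mathbb E\prod_{j=1}^4(f_j-\mathbb Ef_j)=\sum_{I\subseteq\{1,2,3,4\}}(-1)^{|I|}\prod_{j\in I}\mathbb Ef_j\cdot\mathbb E\prod_{j\notin I}f_j$$
by Isserlis' formula. Each pairing defines a graph on $\{1,2,3,4\}$, in which $j\ne j'$ are joined if a factor of $f_j$ is paired with a factor of $f_{j'}$. The pairing occurs in the term indexed by $I$ exactly when every vertex of $I$ is isolated. Pairings with an isolated vertex therefore cancel.

Every remaining graph has a spanning forest with at most two trees. Its pairing contributes at most $C\prod r^{|t_j-t_{j'}|}$ in absolute value, with the product taken over the edges of the forest. Summing over the times, leaves first, gives $O(N)$ for each tree. This proves (D.1).

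Gaussian moments are polynomials in the covariance, so $\mathbb Ef(\xi_t)=\mathbb Ef(\xi)+O(r^t)$. Consequently $\delta_N:=\|G_N-\bar G\|+\|h_N\|$ satisfies $\mathbb E\,\delta_N^4=O(N^{-2})$.

**Linearization.** On the whole probability space,
$$\|Y_N\|_F\le C\delta_N,\qquad\|Y_N-\Lambda(\bar G^{-1}h_N)\|_F\le C\delta_N^2.\tag{D.2}$$
When $\delta_N$ is below a small constant, this follows from $D_N=\bar G^{-1}h_N+O(\delta_N^2)$ and the assumed expansion. Above that constant, it follows from $\|Y_N\|\le C$ and $\|h_N\|\le\delta_N$.

The first inequality in (D.2) gives the fourth-moment bound. The second shows that $\sqrt N\,Y_N$ lies within $O(N^{-1/2})$, in $L^2$, of
$$\frac1{\sqrt N}\sum_{t<N}\Lambda\big(\bar G^{-1}h(\xi_t)\big).$$
The summands are orthogonal, and their second moments converge to $\mathbb E\|\Lambda(\bar G^{-1}h(\xi))\|_F^2$. ∎

### D.3 Proof of Lemma A.3

Fix $\kappa>b/(c-p)$ and set $d_i:=u_i-\kappa i^{-p}$. For all large $i$,
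$$d_{i+1}\le(1-c/i)d_i+\big(b-\kappa(c-p)+o(1)\big)i^{-p-1}\le(1-c/i)d_i.$$
Hence $d_i\le Ci^{-c}$, and so $\limsup_i i^pu_i\le\kappa$. In the case of equality, apply the same argument to $-u_i$. ∎

### D.4 Proof of Lemma A.4

Write $g_i:=g(\theta_i;\xi_i)$, and let $\tilde\theta_i:=\theta_i-g_i/(mi)$ be the next iterate before projection. The entries of $g(\theta;\xi)$ have moments that are polynomial in $\theta$, hence bounded and Lipschitz on $\Theta$. Since $0$ and $\theta_i$ lie in $\Theta$,
$$\|\theta_{i+1}\|\le\|\tilde\theta_i\|,\qquad\|\theta_{i+1}-\tilde\theta_i\|\le\|g_i\|/(mi).\tag{D.3}$$

**Fourth moments.** Any vectors $a,b$ satisfy
$$\|a-b\|^4\le\|a\|^4-4\|a\|^2\langle a,b\rangle+8\|a\|^2\|b\|^2+3\|b\|^4.$$
Using $\langle\bar g(\theta),\theta\rangle\ge m\|\theta\|^2$ and then the AM–GM inequality,
$$\mathbb E\big[\|\tilde\theta_i\|^4\mid\theta_i\big]\le\Big(1-\frac4i\Big)\|\theta_i\|^4+\frac{C\|\theta_i\|^2}{i^2}+\frac C{i^4}\le\Big(1-\frac3i\Big)\|\theta_i\|^4+\frac{C'}{i^3}.$$
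By (D.3) and Lemma A.3 with $(c,p)=(3,2)$, both $\mathbb E\|\theta_i\|^4$ and $\mathbb E\|\tilde\theta_i\|^4$ are $O(i^{-2})$.

**The projection.** The set $\Theta$ contains a ball of some radius $r>0$ about $0$, so the projection acts only when $\|\tilde\theta_i\|>r$. By (D.3) and Hölder's inequality,
$$\mathbb E\big|\langle e,\theta_{i+1}\rangle^2-\langle e,\tilde\theta_i\rangle^2\big|\le\mathbb E\Big[2\|\tilde\theta_i\|\cdot\frac{\|g_i\|}{mi}\cdot\frac{\|\tilde\theta_i\|^2}{r^2}\Big]=O(i^{-5/2}).$$

**The scalar recursion.** Put $u_i:=\mathbb E\langle e,\theta_i\rangle^2$ and $v:=\mathbb E\langle e,g(0;\xi)\rangle^2$. The fourth-moment bound gives
$$\mathbb E[\langle e,\theta_i\rangle\langle e,g_i\rangle]=\mu u_i+O(i^{-2}),\qquad\mathbb E\langle e,g_i\rangle^2=v+O(i^{-1/2}).$$
Expanding $\langle e,\tilde\theta_i\rangle^2$ and adding the projection error,
$$u_{i+1}=\Big(1-\frac{2\mu}{mi}\Big)u_i+\frac{v}{m^2i^2}+O(i^{-5/2}).$$
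Lemma A.3 with $c=2\mu/m\ge2$ and $p=1$ yields $i\,u_i\to v/\big(m(2\mu-m)\big)$. ∎
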